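# Confidence intervals of exactly optimal length in Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $Y$ given $X=x\in\mathbb R^d$ is Poisson distributed with mean $m(x)$, and let $[0,u(x)]$ be the shortest interval starting at zero which contains $Y$ with conditional probability at least $1-\alpha$. Kohler and Krzyżak estimated $u$ up to an error of one when $m$ is Lipschitz continuous. We ask whether this error can be removed, and at what price. We construct a kernel estimate which, almost surely and for almost all $x$, equals $u(x)$ from some sample size on, without any assumption on $m$ or on the distribution of $X$. This is impossible under arbitrarily small negative binomial overdispersion. We then determine the price. An estimate can be exact for all $m$, and also find $u(x)$ uniformly on each ball of $p$-smooth functions where $m(x)$ is $\epsilon_n$ away from the jumps of the Poisson quantile, if and only if $\epsilon_n n^{\min\{p/(2p+d),\,1/4\}}\to\infty$. If exactness is required only for $s$-smooth $m$, then $1/4$ is replaced by $\max\{1/4,\,2s/(4s+d)\}$.

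*Key words and phrases:* Poisson regression, confidence interval, non-unique quantile, strong universal pointwise consistency, rate of convergence.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb N_0$. Denote the distribution of $X$ by $\mu$, and assume that

$$\mathbf P\{Y=y\mid X=x\}=\frac{m(x)^y}{y!}\,e^{-m(x)}\qquad(y\in\mathbb N_0)\tag{1}$$

for a measurable function $m:\mathbb R^d\to[0,\infty)$. Fix $\alpha\in(0,1)$. The best one-sided confidence (or prediction) interval for $Y$ given $X=x$ is $[0,u(x)]$, where

$$u(x)=\min\{k\in\mathbb N_0:\ \mathbf P\{Y\le k\mid X=x\}\ge1-\alpha\}.\tag{2}$$

An estimate of its length is an $\mathbb N_0$-valued measurable function $\hat u_n(x)$ of $x$ and of the data $\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$.

Kohler and Krzyżak (2007) inserted a local likelihood estimate of $m$ into (2). For bounded $X$ and positive, Lipschitz continuous $m$ they proved
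$$\mathbf P\{|\hat u_n(X)-u(X)|>1\}\to0.$$
They allowed an error of one because equality may hold in (2) with positive probability, and then the slightest overestimation of $m$ changes the length. In this article we ask whether another estimate can satisfy $\mathbf P\{\hat u_n(X)\ne u(X)\}\to0$ for all distributions of the form (1), and what such an estimate must give up when $m$ happens to be smooth.

The difficulty is that of estimating a quantile which is not unique. Without covariates it was resolved by Feldman and Tucker (1966). With covariates, the distribution-free results of Stone (1977) give convergence to the set of conditional quantiles, but not to its smallest element. In the related problem of estimating a level set of a density with a flat part, Rigollet and Vert (2009) shift the level by an offset which dominates the estimation error. Their offset is computed from the assumed smoothness. Flat parts of regression functions are estimated under structural assumptions in Mallik et al. (2011). Without assumptions, regression estimates converge arbitrarily slowly (cf. Chapter 3 in Györfi et al. (2002)), so no deterministic offset dominates the error.

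We show that the Poisson assumption supplies an offset. If $m$ varies within a window, the counts in that window are overdispersed, and the overdispersion bounds the bias at the points where it matters. This leads to an estimate which is exact for every distribution (Theorem 1). Our main result is a necessary and sufficient condition on the accuracy which an exact estimate can have on smooth classes (Theorems 2 and 3). It involves no logarithmic factors and no density of $X$. In particular, an estimate which is exact for every distribution cannot reach accuracy $n^{-1/4}$, however smooth the class is.

The exponents we obtain are known from the theory of honest confidence balls, see Li (1989), Baraud (2004), Robins and van der Vaart (2006) and, for binary regression with nonsmooth design, Aronow and Lopatto (2026). There they are caused by a coverage requirement which is uniform over a class of distributions. Here they are forced by consistency for each single distribution, with no rate and no uniformity.

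In the proofs we borrow from that theory the idea of checking an estimate by a quadratic statistic, and we use the second moment method for mixtures (cf. Ingster and Suslina (2003)). Our counterexamples are built by successive perturbations, in the spirit of the topological arguments for nonexistence of consistent tests in Dembo and Peres (1994) and Boeken et al. (2026).

Section 2 introduces the kernel estimate and Section 3 states the results. The proof of the main result is sketched in Section 4, and all details follow in Section 5.

## 2 Definition of the estimate

For $k\in\mathbb N_0$ the function $\lambda\mapsto\sum_{y\le k}\lambda^ye^{-\lambda}/y!$ decreases continuously and strictly from one to zero. Let $\lambda_k$ be the point where it equals $1-\alpha$, and set $\Lambda=\{\lambda_0,\lambda_1,\dots\}$. Then $0<\lambda_0<\lambda_1<\dots$ and $\lambda_k\to\infty$. With

$$g(x)=e^{-m(x)}\qquad\text{and}\qquad U(t)=\min\{k\in\mathbb N_0:\ t\ge e^{-\lambda_k}\}\quad(t>0)$$

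we have $u(x)=U(g(x))$. The function $U$ is nonincreasing.

We use the Poisson assumption through the two textbook identities

$$\mathbf E\{1_{\{Y=0\}}\mid X=x\}=g(x),\qquad \mathbf E\{(-1)^Y\mid X=x\}=g(x)^2.\tag{3}$$

Let $S_{x,h}$ be the closed Euclidean ball with center $x$ and radius $h$, and choose $h_n,\delta_n>0$. With $0/0=0$, define

$$g_{n,1}(x)=\frac{\sum_{l=1}^n1_{\{Y_l=0\}}1_{\{X_l\in S_{x,h_n}\}}}{\sum_{l=1}^n1_{\{X_l\in S_{x,h_n}\}}},\qquad g_{n,2}(x)=\frac{\sum_{l=1}^n(-1)^{Y_l}1_{\{X_l\in S_{x,h_n}\}}}{\sum_{l=1}^n1_{\{X_l\in S_{x,h_n}\}}}.$$

By (3),
$$\sigma_n(x)=\sqrt{\max\{g_{n,2}(x)-g_{n,1}(x)^2,\,0\}}$$
estimates the standard deviation of $g(X)$ given $X\in S_{x,h_n}$. Our estimate of the length is

$$u_n(x)=U\big(g_{n,1}(x)+\sigma_n(x)+\delta_n\big).\tag{4}$$

## 3 Main results

We call a sequence of estimates $\hat u_n$ *exact* for a class of distributions if, for each distribution in the class,
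$$\mathbf P\{\hat u_n(X)\ne u(X)\}\to0\qquad(n\to\infty).$$
We call it *strongly exact* if, for each distribution in the class, with probability one
$$\mu\{x:\ \hat u_n(x)=u(x)\text{ for all sufficiently large }n\}=1.$$
Strong exactness implies exactness by dominated convergence. Let $\mathcal P(0)$ be the class of all distributions satisfying (1).

**Theorem 1** *Assume*
$$h_n\to0,\qquad\delta_n\to0,\qquad\frac{n\,h_n^d\,\delta_n^4}{\log n}\to\infty\qquad(n\to\infty).$$
*Then the estimate (4) is strongly exact for $\mathcal P(0)$.*

Thus at almost every $x$ the interval $[0,u_n(x)]$ eventually has conditional level at least $1-\alpha$ and the smallest possible length. Not even $\mathbf EY<\infty$ is needed.

Next we study the accuracy of exact estimates. For $p=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$, and for a function $f$ on $[0,1]^d$, set

$$\|f\|_{(p)}=\max_{|\nu|\le k}\sup_x|\partial^\nu f(x)|+\max_{|\nu|=k}\sup_{x\ne z}\frac{|\partial^\nu f(x)-\partial^\nu f(z)|}{\|x-z\|^\beta}.$$

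Let $\mathcal P(p,C)$ consist of all distributions satisfying (1), $X\in[0,1]^d$ a.s. and $\|m\|_{(p)}\le C$. Set $\mathcal P(p)=\bigcup_{C>0}\mathcal P(p,C)$.

Since $m(x)$ may be arbitrarily close to $\Lambda$, the error probability cannot tend to zero uniformly on these classes. We therefore ask how far from $\Lambda$ errors still occur. Given numbers $\epsilon_n>0$, we say that $\hat u_n$ has *resolution $\epsilon_n$ for smoothness $p$* if, for every $C>0$,

$$\sup_{\mathcal P(p,C)}\mathbf P\big\{\hat u_n(X)\ne u(X),\ \operatorname{dist}(m(X),\Lambda)\ge\epsilon_n\big\}\to0\qquad(n\to\infty).\tag{5}$$

For $p>0$ and $s\ge0$ define

$$\tau=\max\Big\{\frac14,\ \frac{2s}{4s+d}\Big\},\qquad\kappa=\min\Big\{\frac p{2p+d},\ \tau\Big\}.$$

**Theorem 2** *Let $p>0$ and $0\le s\le p$, and assume $n^\kappa\epsilon_n\to\infty$. Then there is an estimate which is strongly exact for $\mathcal P(s)$ and has resolution $\epsilon_n$ for smoothness $p$.*

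**Theorem 3** *Let $p>0$.*

*a) If $\liminf_n n^{p/(2p+d)}\epsilon_n<\infty$, then no estimate has resolution $\epsilon_n$ for smoothness $p$.*

*b) Let $s\ge d/4$ and $\liminf_n n^{2s/(4s+d)}\epsilon_n<\infty$. Let $\hat u_n$ have resolution $\epsilon_n$ for smoothness $p$, and let $0<\eta<1$. Then there is a function $m\ge\lambda_0$ with $\|m-\lambda_0\|_{(s)}\le\eta$ such that, for $X$ uniformly distributed on $[0,1]^d$,*
$$\limsup_{n\to\infty}\mathbf P\{\hat u_n(X)\ne u(X)\}\ge1-\eta.$$

Together these theorems give a characterization.

**Corollary 1** *For $p>0$ and $0\le s\le p$ the following are equivalent.*

*(i) Some estimate is exact for $\mathcal P(s)$ and has resolution $\epsilon_n$ for smoothness $p$.*

*(ii) Some estimate is strongly exact for $\mathcal P(s)$ and has resolution $\epsilon_n$ for smoothness $p$.*

*(iii) $n^\kappa\epsilon_n\to\infty$.*

**Proof.** By Theorem 2, (iii) implies (ii), which implies (i). Suppose that (iii) fails. If $\kappa=p/(2p+d)$, then (i) fails by Theorem 3 a). Otherwise apply Theorem 3 b) with $\max\{s,d/4\}$ in place of $s$. The resulting distribution belongs to $\mathcal P(s)$, so (i) fails again. □

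Without any exactness requirement the critical exponent is $p/(2p+d)$, by Theorem 3 a) and by Theorem 2 with $s=p$. Hence exactness for $\mathcal P(s)$ costs nothing if and only if
$$p\le\max\{d/2,\,2s\}.$$
For the Lipschitz classes of Kohler and Krzyżak (2007), exactness for all distributions is free when $d\ge2$. When $d=1$ it lowers the exponent from $1/3$ to $1/4$.

Our last result shows how much Theorem 1 depends on the Poisson assumption. For $r>0$ and $0<q<1$ let $\mathrm{NB}(r,q)$ be the negative binomial distribution with generating function $((1-q)/(1-qz))^r$. Its variance is $1/(1-q)$ times its mean.

**Theorem 4** *Let $0<q_0<1$ and define $u$ by (2). No estimate is exact for the class of all distributions such that $X$ is uniform on $[0,1]^d$ and $Y$ given $X=x$ has distribution $\mathrm{NB}(r(x),q(x))$, where $r$ and $q$ are measurable and $q\le q_0$.*

**Remark 1.** For $\alpha=1-e^{-\lambda}$ we have $\{u=0\}=\{m\le\lambda\}$. So Theorem 1 also gives a strongly consistent estimate of any prescribed level set of a Poisson regression function, with arbitrary flat parts at the level.

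**Remark 2.** The proof of Theorem 3 b) uses (5) only for uniform $X$ and for constant shifts of infinitely differentiable functions. It does use that (5) holds for every $C$. The estimate of Theorem 2 does not depend on $C$. It is designed to attain the bound, and we make no claim about its computational cost.

## 4 Outline of the proofs of Theorems 2 and 3

For Theorem 2 we fit smooth functions $f_i$ to $g$ with target accuracy $4^{-i}$, and consider the candidate lengths $U(f_i+2\cdot4^{-i})$. Using (3), we test on independent data whether the $L_2$ error of $f_i$ is as small as intended. If it is, the candidate exceeds $u$ only on a small set.

Since $n^\kappa\epsilon_n$ may diverge arbitrarily slowly, neither the error probabilities of the tests nor the measures of these sets need be summable. We therefore switch to a new candidate only when its average length is noticeably larger, or when a long block of indices ends. This happens so rarely that the Borel-Cantelli lemma applies. For smooth $m$ the candidates are almost ordered, so little is lost by not switching.

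For Theorem 3 b) we start with a smooth $m$ which equals $\lambda_0$ on a large set. An estimate with resolution $a$ must report length one on this set when the regression function is $m+a$. We then replace the shift $a$ by sparse narrow peaks of average height $a$. For $a$ of order $n^{-\tau}$ the estimate cannot react to this change, although the correct length is again zero on most of the set. The new function is smooth, so the step can be repeated, and the limit is the counterexample.

## 5 Proofs

We write $L(f)=\int(f-g)^2d\mu$. The letter $c$ denotes positive constants which depend only on $d,p,s$ and may change from line to line. Three lemmas are stated and proved at the end of the section.

**Proof of Theorem 1.** We use two facts which hold for every probability measure $\mu$ on $\mathbb R^d$ (cf. Devroye (1981), or Chapter 24 in Györfi et al. (2002)). Firstly, $\liminf_{h\to0}\mu(S_{x,h})/h^d>0$ for $\mu$-almost all $x$. Secondly, for bounded measurable $f$ the $\mu$-average of $f$ over $S_{x,h}$ tends to $f(x)$ as $h\to0$, for $\mu$-almost all $x$.

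Fix an $x$ at which the first fact holds, and at which the second holds for $g$, $g^2$ and all functions $1_{\{u=k\}}$. By Fubini's theorem it suffices to show that almost surely $u_n(x)=u(x)$ for all large $n$. Let $\bar g_{n,1}$ and $\bar g_{n,2}$ be the $\mu$-averages of $g$ and $g^2$ over $S_{x,h_n}$, and let $\bar\sigma_n^2=\bar g_{n,2}-\bar g_{n,1}^2$.

In the *first step of the proof* we control the random error. By Chernoff's bound, fewer than $n\mu(S_{x,h_n})/2$ observations fall into $S_{x,h_n}$ with probability at most $\exp(-n\mu(S_{x,h_n})/8)$. Given the indices of these observations, their responses are independent and identically distributed. Hence (3) and Hoeffding's inequality give, for $0<t\le1$,

$$\mathbf P\Big\{\max_{\nu=1,2}|g_{n,\nu}(x)-\bar g_{n,\nu}|>t\Big\}\le5\exp\big(-n\mu(S_{x,h_n})t^2/8\big).\tag{6}$$

For $t=\delta_n^2/16$ this is summable. So almost surely, for large $n$,
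$$|g_{n,1}(x)-\bar g_{n,1}|\le\delta_n/2,\qquad|\sigma_n(x)-\bar\sigma_n|\le\sqrt{3\delta_n^2/16}\le\delta_n/2.$$
Since $\bar g_{n,1}\to g(x)$ and $\bar\sigma_n\to0$, the argument $G_n$ of $U$ in (4) satisfies almost surely

$$G_n\to g(x),\qquad G_n\ge\bar g_{n,1}+\bar\sigma_n\quad\text{for large }n.\tag{7}$$

In the *second step* we control the bias. Let $k=u(x)$ and $b_n=e^{-\lambda_k}-\bar g_{n,1}$. For large $n$ the set $\{u=k\}$ carries at least half of the mass of $S_{x,h_n}$, and $g\ge e^{-\lambda_k}$ on this set. If $b_n>0$, Cantelli's inequality therefore yields
$$\frac12\le\mathbf P\{g(X)-\bar g_{n,1}\ge b_n\mid X\in S_{x,h_n}\}\le\frac{\bar\sigma_n^2}{\bar\sigma_n^2+b_n^2}.$$
Thus $b_n\le\bar\sigma_n$ in any case. (This is the classical inequality between mean and median.) By (7), $G_n\ge e^{-\lambda_k}$ for large $n$, that is, $u_n(x)\le k$.

If $k\ge1$, then $g(x)<e^{-\lambda_{k-1}}$, and (7) also gives $u_n(x)\ge k$ for large $n$. □

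**Proof of Theorem 2.** In the *first step of the proof* we define the estimate. The numbers $\gamma(i)=\inf_{n\ge i}n^\kappa\epsilon_n$ tend to infinity. Choose a nondecreasing sequence of positive integers $j(i)\to\infty$ such that $2^{j(i+1)}/\gamma(i)\to0$. We call the finite set $\{i:j(i)=j\}$ the $j$-th block. For $i\ge1$ and $j=j(i)$ set
$$n_i=\big\lceil(2^j4^i)^{1/\kappa}\big\rceil,\qquad\rho_i=2^{-j}16^{-i}.$$
Since $\kappa\le\tau$ and $\kappa<1/2$,

$$n_i^{2\tau}\rho_i\ge n_i^{2\kappa}\rho_i\ge2^j,\qquad n_i\ge4^j16^i.\tag{8}$$

For $n\ge3n_1$ define $i(n)$ by $3n_{i(n)}\le n<3n_{i(n)+1}$. With $i=i(n)$ we have
$$\epsilon_n\ge\gamma(i)n^{-\kappa}\ge\gamma(i)\,6^{-\kappa}\,2^{-j(i+1)}\,4^{-i-1},$$
and therefore

$$4^{i(n)}\epsilon_n\to\infty.\tag{9}$$

Split the observations into three independent streams according to their index modulo three. For the index $i$, with $j=j(i)$, we use the first $n_i$ observations of each stream as follows.

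*First stream.* By the theorem of Kolmogorov and Tikhomirov (cf. Theorem 2.7.1 in van der Vaart and Wellner (1996)), for $0<t\le1$ the set of all $f:[0,1]^d\to[0,1]$ with $\|f\|_{(p)}\le j$ contains a supremum norm $t$-net whose cardinality has logarithm at most $c(j/t)^{d/p}$. Let $\mathcal F_i$ be such a net for $t=n_i^{-p/(2p+d)}$, and extend its elements by one outside the cube. Let $f_i\in\mathcal F_i$ be a least squares fit to the responses $1_{\{Y_l=0\}}$, and set
$$V_i(x)=\min\{j,\ U(f_i(x)+2\cdot4^{-i})\}.$$

*Second stream.* Let $v_i$ be the average of the values $V_i(X_l)$. Call $i$ a *record* if $\lfloor jv_i\rfloor>\lfloor jv_{i'}\rfloor$ for all $i'<i$ in the same block. The first index of a block is a record. Since $0\le v_i\le j$, the $j$-th block contains at most $j^2+1$ records. Let $i^*$ be the largest record not exceeding $i$. It lies in the block of $i$, and

$$v_{i^*}\ge v_i-1/j.\tag{10}$$

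*Third stream.* Call $i$ *accepted* if the statistic of Lemma 2 satisfies $T_{n_i}(f_i)\le\rho_i$.

Let $u_n$ be the estimate (4) with $h_n=n^{-1/(2d)}$ and $\delta_n=1/\log(n+1)$. These parameters satisfy the assumptions of Theorem 1. Define
$$\hat u_n=\begin{cases}\max\{u_n,\ V_{i(n)^*}\}&\text{if }n\ge3n_1\text{ and }i(n)^*\text{ is accepted},\\ u_n&\text{otherwise.}\end{cases}$$
For later use set $E_i=\{x:|f_i(x)-g(x)|>4^{-i}\}$. Then $\mu(E_i)\le16^iL(f_i)$, and

$$g+4^{-i}\le f_i+2\cdot4^{-i}\le g+3\cdot4^{-i}\qquad\text{outside }E_i.\tag{11}$$

In the *second step* we prove strong exactness. Fix a distribution in $\mathcal P(s)$ and condition on the first two streams. This fixes the functions $f_i$ and the records.

If $s>d/4$, then $\|g-f_i\|_{(s)}\le\|g\|_{(s)}+cj$ because $s\le p$, and $\|g\|_{(s)}$ is finite. In view of (8), condition (15) of Lemma 2 therefore holds for all large $i$, whatever the value of $s$. So a large record $i$ with $L(f_i)\ge6\rho_i$ is accepted with probability at most $c_12^{-j(i)}$. Moreover,

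$$\sum_{i\text{ record}}2^{-j(i)}\le\sum_{j\ge1}(j^2+1)2^{-j}<\infty.\tag{12}$$

By the Borel-Cantelli lemma, almost surely all but finitely many accepted records satisfy $L(f_i)<6\rho_i$, and hence $\mu(E_i)\le6\cdot2^{-j(i)}$.

On this event we apply (12) and the Borel-Cantelli lemma again, now for the measure $\mu$. It follows that $\mu$-almost every $x$ lies in $E_i$ for only finitely many accepted records $i$. Outside $E_i$ we have $V_i\le u$ by (11). Since $i(n)^*\to\infty$, and since $u_n(x)=u(x)$ eventually by Theorem 1, we obtain $\hat u_n(x)=u(x)$ for all large $n$.

In the *third step* we show that, for smooth $m$, the current record is accepted and is close to the current candidate. Fix $C$. From now on, all bounds and all statements about large indices are uniform over $\mathcal P(p,C)$.

For large $j$ we have $\|g\|_{(p)}\le j$, and $u\le j$ on $[0,1]^d$. Apply Lemma 1 with $t=n_i^{d/(2p+d)}$ and use (8). For large $i$, with probability at least $1-2\exp(-n_i^{d/(2p+d)})$,
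$$L(f_i)\le c\,j^{d/p}n_i^{-2p/(2p+d)}\le c\,j^{d/p}2^{-j}\rho_i\le\rho_i/4.$$
By Chebyshev's inequality and (8),
$$\mathbf P\Big\{\Big|v_i-\int V_i\,d\mu\Big|>\frac1j\Big\}\le\frac{j^4}{n_i}\le c\,16^{-i}.$$
Both exceptional probabilities are summable in $i$.

Now let $i=i(n)$ and $j=j(i)$. The first index of the $j$-th block tends to infinity with $n$. Hence, with probability tending to one,

$$L(f_{i'})\le\rho_{i'}/4\quad\text{and}\quad\Big|v_{i'}-\int V_{i'}\,d\mu\Big|\le\frac1j\qquad\text{for all }i'\text{ in the }j\text{-th block}.\tag{13}$$

The event (13) and the index $i^*$ depend only on the first two streams. On this event, Lemma 2 a) shows that $i^*$ is accepted with conditional probability at least $1-c_12^{-j}$.

On the same event $\mu(E_i\cup E_{i^*})\le2\cdot2^{-j}$. Outside $E_i\cup E_{i^*}$ we have $V_{i^*}\le V_i$: this is trivial if $i^*=i$, and otherwise it follows from (11) and $4^{-i^*}>3\cdot4^{-i}$. Both functions take values in $\{0,\dots,j\}$. So (10) and (13) give

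$$\mu\{V_{i^*}\ne V_i\}\le\int(V_i-V_{i^*})\,d\mu+2\int(V_{i^*}-V_i)_+\,d\mu\le\frac3j+4j2^{-j}.\tag{14}$$

In the *fourth step* we prove (5). Let $x\in[0,1]^d\setminus E_i$ satisfy $\operatorname{dist}(m(x),\Lambda)\ge\epsilon_n$. Then $U$ is constant on $[g(x),g(x)e^{\epsilon_n})$. This interval has length at least $e^{-C}\epsilon_n$, which exceeds $3\cdot4^{-i}$ for large $n$ by (9). Thus (11) and $u(x)\le j$ imply $V_i(x)=u(x)$.

By the third step, the probability in (5) is therefore at most $\mathbf P\{u_n(X)>u(X)\}+o(1)$. The inequality $u_n(x)>u(x)$ implies $g_{n,1}(x)+\delta_n<g(x)$. For large $n$ and $\mu$-almost all $x$ we have $|\bar g_{n,1}-g(x)|\le\delta_n/2$, since $h_n^{\min\{p,1\}}/\delta_n\to0$. Inequality (6) holds whenever $\mu(S_{x,h_n})>0$, and together with $e^{-z}\le1/z$ it yields
$$\mathbf P\{u_n(X)>u(X)\}\le\frac{160}{n\delta_n^2}\int\frac{\mu(dx)}{\mu(S_{x,h_n})}\le\frac c{n\delta_n^2h_n^d}\to0.$$
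For the last inequality, partition $[0,1]^d$ into at most $ch_n^{-d}$ cubes of diameter at most $h_n$. Each of them contributes at most one to the integral. □

**Proof of Theorem 3.** Throughout, $X$ is uniform on $[0,1]^d$, and $\mathbf P_m$ refers to the regression function $m$.

In the *first step of the proof* we show a) by the usual hypercube argument. There is a $K>0$ such that $\epsilon_n\le a:=Kn^{-p/(2p+d)}$ for infinitely many $n$. Consider such $n$ with $2a<\min\{\lambda_0,\lambda_1-\lambda_0\}$, and let $N=\lceil n^{1/(2p+d)}\rceil$. Fix an infinitely differentiable $\psi:\mathbb R^d\to[0,1]$ with support in $(0,1)^d$ which equals one on $[1/4,3/4]^d$. The functions
$$m_\zeta(x)=\lambda_0+a\sum_{z\in\{0,\dots,N-1\}^d}\zeta_z\,\psi(Nx-z),\qquad\zeta_z\in\{-1,1\},$$
satisfy $\|m_\zeta\|_{(p)}\le\lambda_0+caN^p\le C$ with $C$ independent of $n$.

If $Nx-z\in[1/4,3/4]^d$, then $\operatorname{dist}(m_\zeta(x),\Lambda)=a$ and $u(x)=(1+\zeta_z)/2$. The Kullback-Leibler divergence between Poisson distributions with means $\lambda$ and $\lambda'$ is at most $(\lambda-\lambda')^2/\lambda'$. So changing one sign $\zeta_z$ produces a divergence of at most $8na^2N^{-d}/\lambda_0\le8K^2/\lambda_0$ between the distributions of $\mathcal D_n$.

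The two error probabilities of a test between distributions with divergence $D$ sum to at least $e^{-D}/2$ (cf. Lemma 2.6 in Tsybakov (2009)). Averaging over $\zeta$ and integrating over $x$, we see that the supremum in (5) is at least $2^{-d-2}\exp(-8K^2/\lambda_0)$. This proves a).

In the *second step* we show b). Write $A(m)=\{x\in[0,1]^d:m(x)=\lambda_0\}$. Start with $m^{(0)}\equiv\lambda_0$ and $n_0=1$. For $k\ge1$ apply Lemma 3 to $m^{(k-1)}$ with $\delta=\eta2^{-k}/n_{k-1}$. This gives a function $m^{(k)}\ge m^{(k-1)}$ and a sample size $n_k>n_{k-1}$.

The functions $m^{(k)}$ converge in $\|\cdot\|_{(s)}$ to a function $m\ge\lambda_0$ with
$$\|m-\lambda_0\|_{(s)}\le\eta,\qquad\sup_{x\in[0,1]^d}|m(x)-m^{(k)}(x)|\le2^{-k}/n_k.$$
The set $A(m)=\bigcap_kA(m^{(k)})$ has measure at least $1-\eta$.

The total variation distance between two Poisson distributions is at most the difference of their means. Hence the distributions of $\mathcal D_{n_k}$ under $m$ and under $m^{(k)}$ have distance at most $2^{-k}$, and
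$$\mathbf P_m\{\hat u_{n_k}(X)=0,\ X\in A(m)\}\le\mathbf P_{m^{(k)}}\{\hat u_{n_k}(X)=0,\ X\in A(m^{(k-1)})\}+2^{-k}\le2^{1-k}.$$
Since $u=0$ on $A(m)$, assertion b) follows. □

**Proof of Theorem 4.** Assume that $\hat u_n$ is exact for the given class. Let $q=q_0/2$ and define $r$ by $(1-q)^r=1-\alpha$. For measurable $J:[0,1]^d\to\mathbb N_0$ let $\mathbf P_J$ refer to the conditional distributions $\mathrm{NB}(r+J(x),q)$. Under $\mathbf P_J$ we have $u=0$ on $\{J=0\}$.

In the *first step of the proof* we show the following. For every $J$ and every $\delta\in(0,1)$ there are arbitrarily large $n$, each with a function $J'$ which agrees with $J$ on $\{J>0\}$, such that
$$\mu\{J'\ne J\}+\mathbf P_{J'}(B_n)\le\delta,\qquad\text{where }B_n=\{\hat u_n(X)=0,\ J(X)=0\}.$$

Choose $w<1$ so close to one that $1-w^r\le\delta/3$ and $q':=q/(q+w(1-q))\le q_0$. With $H(z)=(1-q)/(1-qz)$ we have
$$\Big(\frac{1-q'}{1-q'z}\Big)^r=\Big(\frac{wH(z)}{1-(1-w)H(z)}\Big)^r=\sum_{k\ge0}\binom{r+k-1}{k}w^r(1-w)^kH(z)^{r+k}.$$
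So $\mathrm{NB}(r,q')$ is the mixture of the distributions $\mathrm{NB}(r+\xi,q)$ for an $\mathbb N_0$-valued random variable $\xi$ with $\mathbf P\{\xi=0\}=w^r$.

Let $\mathbf P'$ be obtained from $\mathbf P_J$ by using $\mathrm{NB}(r,q')$ on $\{J=0\}$. Since $q'>q$, the optimal length on this set is now at least one. By exactness, $\mathbf P'(B_n)\le\delta/3$ for all large $n$. Fix such an $n$.

Partition $[0,1]^d$ into $N^d$ congruent cubes, where $n^2N^{-d}\le\delta/3$, and attach to each cube an independent copy of $\xi$. On $\{J=0\}$ let $J'(x)$ be the copy attached to the cube of $x$, and elsewhere let $J'=J$. If $X_1,\dots,X_n$ lie in different cubes, then after averaging over $J'$ the responses have the same conditional distribution as under $\mathbf P'$. Hence
$$\mathbf E\,\mathbf P_{J'}(B_n)\le2\delta/3,\qquad\mathbf E\,\mu\{J'\ne J\}\le\delta/3,$$
and some realization of $J'$ has the required property.

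In the *second step* we iterate. Start with $J_0\equiv0$ and $n_0=1$, and obtain $J_k$ and $n_k>n_{k-1}$ from $J_{k-1}$ with $\delta=2^{-k-1}/n_{k-1}$. For each $x$ the sequence $J_k(x)$ changes at most once. Its limit $J$ satisfies $\mu\{J=0\}\ge1/2$ and $\mu\{J\ne J_k\}\le2^{-k}/n_k$. Consequently
$$\mathbf P_J\{\hat u_{n_k}(X)=0,\ J(X)=0\}\le\mathbf P_{J_k}\{\hat u_{n_k}(X)=0,\ J_{k-1}(X)=0\}+2^{-k}\to0.$$
This contradicts exactness under $\mathbf P_J$. □

The first lemma is a standard bound, included for completeness.

**Lemma 1** *Let $\mathcal F$ be a finite set of measurable functions $\mathbb R^d\to[0,1]$, and let $\hat f$ minimize $\sum_{l\le n}(1_{\{Y_l=0\}}-f(X_l))^2$ over $\mathcal F$. For $t>0$, with probability at least $1-2e^{-t}$,*
$$L(\hat f)\le3\min_{f\in\mathcal F}L(f)+24\,\frac{\log|\mathcal F|+t}n.$$

**Proof.** The variable $(1_{\{Y=0\}}-f(X))^2-(1_{\{Y=0\}}-g(X))^2$ lies in $[-1,1]$. It has mean $L(f)$ and second moment at most $4L(f)$. Let $v=\log|\mathcal F|+t$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ its sample mean differs from $L(f)$ by at most
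$$\sqrt{8L(f)v/n}+4v/(3n)\le L(f)/2+6v/n,$$
simultaneously for all $f\in\mathcal F$. Comparing $\hat f$ with a minimizer of $L$ gives the result. □

**Lemma 2** *Let $s\ge0$. There is a constant $c_1=c_1(s,d)$ and, for each $n$ and each measurable $f:\mathbb R^d\to[0,1]$, a statistic $T_n(f)$ based on $\mathcal D_n$, such that the following holds under (1) for all $\rho>0$.*

*a) If $L(f)\le\rho/4$, then $\mathbf P\{T_n(f)>\rho\}\le c_1/(n^{2\tau}\rho)$.*

*b) If $L(f)\ge6\rho$ and*

$$s\le d/4,\qquad\text{or}\qquad X\in[0,1]^d\ \text{a.s. and }\ c_1\|g-f\|_{(s)}^2\le n^{2\tau}\rho,\tag{15}$$

*then $\mathbf P\{T_n(f)\le\rho\}\le c_1/(n^{2\tau}\rho)$.*

**Proof.** If $s\le d/4$, let $\Pi$ be the $n\times n$ identity matrix. Otherwise partition $[0,1]^d$ into $N^d$ congruent cubes, where $N=\lceil n^{2/(4s+d)}\rceil$. In this case let $\Pi$ be the orthogonal projection onto the vectors $(\pi(X_l))_{l\le n}$, where $\pi$ is a polynomial of degree less than $s$ on each cube and vanishes outside $[0,1]^d$. In both cases
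$$\sum_{k,l}\Pi_{kl}^2=\operatorname{rank}\Pi\le c\,n^{2-4\tau}.$$

Set
$$R_l=1_{\{Y_l=0\}}-f(X_l),\qquad Z_l=(-1)^{Y_l}-2f(X_l)1_{\{Y_l=0\}}+f(X_l)^2,$$
and define
$$T_n(f)=\frac1n\Big(\sum_{k\ne l}\Pi_{kl}R_kR_l+\sum_l\Pi_{ll}Z_l\Big).$$

Condition on $X_1,\dots,X_n$ and write $r_l=g(X_l)-f(X_l)$. By (3), $R_l$ has mean $r_l$ and $Z_l$ has mean $r_l^2$. So $T_n(f)$ has mean $M=\|\Pi r\|^2/n$. With $e_l=R_l-r_l$,
$$n(T_n(f)-M)=\sum_{k\ne l}\Pi_{kl}e_ke_l+2\sum_l(\Pi r)_le_l+\sum_l\Pi_{ll}(Z_l-r_l^2-2r_le_l).$$
We have $|e_l|\le1$, $|r_l|\le1$ and $|Z_l|\le2$. By independence, the three terms have second moments at most $2\operatorname{rank}\Pi$, $4nM$ and $25\operatorname{rank}\Pi$. Hence

$$\mathbf{Var}\{T_n(f)\mid X_1,\dots,X_n\}\le c\,(n^{-4\tau}+M/n).\tag{16}$$

The variable $L_n=\|r\|^2/n$ satisfies $L_n\ge M$. It has mean $L(f)$ and variance at most $L(f)/n$. Let $z=n^{2\tau}\rho$, so that $z\le n\rho$. Taking $c_1\ge1$, we may assume $z\ge1$.

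In case a), Chebyshev's inequality gives $\mathbf P\{L_n>\rho/2\}\le4/z$. If $L_n\le\rho/2$, then by (16) the conditional probability of $T_n(f)>\rho$ is at most $c(z^{-2}+z^{-1})$.

In case b), $\mathbf P\{L_n<3\rho\}\le4/(nL(f))\le1/z$. If $s\le d/4$, then $M=L_n$. Otherwise Taylor's formula on each cube, together with (15), gives
$$L_n-M\le c\,\|g-f\|_{(s)}^2N^{-2s}\le c\,\|g-f\|_{(s)}^2n^{-2\tau}\le\rho,$$
provided $c_1$ is large enough. Thus $L_n\ge3\rho$ implies $M\ge2\rho$. Then $T_n(f)\le\rho$ requires a deviation of at least $M/2$ from the conditional mean. By (16) this has conditional probability at most $c(z^{-2}+z^{-1})$. □

**Lemma 3** *Under the assumptions of Theorem 3 b), let $X$ be uniform on $[0,1]^d$, let $m\ge\lambda_0$ be infinitely differentiable on $\mathbb R^d$, and let $0<\delta<1$. Then there are arbitrarily large $n$, each with an infinitely differentiable function $m'\ge m$, such that*
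$$\|m'-m\|_{(s)}\le\delta\qquad\text{and}\qquad\mu\big(A(m)\setminus A(m')\big)+\mathbf P_{m'}\{\hat u_n(X)=0,\ X\in A(m)\}\le\delta.$$

**Proof.** Here $\tau=2s/(4s+d)\ge1/4$. There is a $K>0$ such that $\epsilon_n\le a:=Kn^{-\tau}$ for infinitely many $n$, and we consider only these $n$. Let $B_n=\{\hat u_n(X)=0,\ X\in A(m)\}$.

The norms $\|m+a\|_{(p)}$ are bounded in $n$. For large $n$, the regression function $m+a$ has distance $a$ from $\Lambda$ on $A(m)$, and its optimal length there is one. So (5) implies

$$\mathbf P_{m+a}(B_n)\to0.\tag{17}$$

Fix an infinitely differentiable $\varphi\ge0$ which vanishes outside $(-1,1)^d$ and satisfies $\sum_{z\in\mathbb Z^d}\varphi(x-z)=1$ for all $x$. Then $\int\varphi=1$. Let $\theta=2^{-d-1}\delta$ and $N=\lceil\omega n^{2/(4s+d)}\rceil$, where $\omega>0$ is chosen below. Let $\xi_z$, $z\in\{0,\dots,N\}^d$, be independent, equal to $1/\theta$ with probability $\theta$ and to zero otherwise. Set
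$$m_\xi(x)=m(x)+a\sum_z\xi_z\,\varphi(Nx-z).$$
At each $x$ at most $2^d$ of the functions $\varphi(Nx-z)$ are nonzero. Hence

$$\mathbf E_\xi\,\mu\big(A(m)\setminus A(m_\xi)\big)\le2^d\theta=\delta/2,\tag{18}$$

and, for large $n$ and every $\xi$,
$$\|m_\xi-m\|_{(s)}\le c\,aN^s/\theta\le cK(2\omega)^s/\theta.$$
Fix $\omega$ so small that the right-hand side is at most $\delta$.

On $[0,1]^d$ we have
$$\Delta_\xi(x):=m_\xi(x)-m(x)-a=a\sum_z(\xi_z-1)\varphi(Nx-z),\qquad|\Delta_\xi|\le a/\theta.$$
Let $\ell$ be the likelihood ratio of $\mathcal D_n$ under $m_\xi$ with respect to $m+a$, averaged over $\xi$. The Poisson probabilities $P_\lambda(y)$ satisfy
$$\sum_y\frac{P_\lambda(y)P_{\lambda'}(y)}{P_\nu(y)}=\exp\Big(\frac{(\lambda-\nu)(\lambda'-\nu)}\nu\Big).$$
Let $\xi'$ be an independent copy of $\xi$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get for large $n$
$$\mathbf E_{m+a}\ell^2=\mathbf E_{\xi,\xi'}\Big(\int\exp\Big(\frac{\Delta_\xi\Delta_{\xi'}}{m+a}\Big)d\mu\Big)^n\le\exp\Big(\frac{na^4}{\theta^4\lambda_0^2}\Big)\,\mathbf E_{\xi,\xi'}\exp\Big(n\int\frac{\Delta_\xi\Delta_{\xi'}}{m+a}\,d\mu\Big).$$

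Given $\xi'$, the last exponent has the form $\sum_z(\xi_z-1)t_z$ with $|t_z|\le na^2N^{-d}/(\theta\lambda_0)$. By Hoeffding's lemma, $\mathbf E\exp((\xi_z-1)t)\le\exp(t^2/(8\theta^2))$ for all $t$. There are at most $2^dN^d$ indices $z$. Furthermore $na^4\le K^4$ and $n^2a^4N^{-d}\le K^4\omega^{-d}$. It follows that
$$\mathbf E_{m+a}\ell^2\le\exp\Big(\frac{K^4}{\theta^4\lambda_0^2}\big(1+2^d\omega^{-d}\big)\Big),$$
and this bound does not depend on $n$. By the Cauchy-Schwarz inequality and (17),
$$\mathbf E_\xi\,\mathbf P_{m_\xi}(B_n)\le\big(\mathbf E_{m+a}\ell^2\cdot\mathbf P_{m+a}(B_n)\big)^{1/2}\to0.$$
For large $n$ the left-hand side is at most $\delta/2$. Together with (18), this shows that some realization $m'=m_\xi$ has the required properties. □
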